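# When Diagonal Dominance Is Necessary for Persistency of Excitation in Gaussian Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian radial basis function (RBF) network has persistency of excitation (PE) if its input regularly visits, for every node, the domain where the cardinal function of that node dominates all the others combined. We ask when this sufficient condition is necessary. For arbitrary centers and compact connected sets containing them, we prove that the sets guarantee PE in all Cartesian powers of the network, with one factor displaced at a time, if and only if they satisfy the dominance condition with some positive weights. For Gaussians of width $d\ge1$ on unit cubic grids, this gives the exact largest radius of $\ell^1$ neighborhoods that guarantee PE in every input dimension. For a given dimension $n$ and width $d\ge1$, we further characterize, up to dilation by an absolute constant, all solid permutation-invariant neighborhoods that guarantee PE on all such grids. The critical $\ell^1$ radius has order $1/\log(e\min\{n,d\})$. The union of two admissible neighborhoods can be inadmissible, even after both are shrunk by any fixed factor.**

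## I. Introduction

The output of an RBF network with fixed centers is linear in the weights. Recursive identification of the weights therefore converges under the usual PE condition on the regressor [1]. Since the regressor is a nonlinear function of the input, one needs to know which inputs provide PE.

Sanner and Slotine [2] used inputs located at the node centers. Gorinevsky [3] allowed each input to move in a *diagonal dominance domain*, where one cardinal function exceeds the sum of the moduli of the others. Kurdila, Narcowich, and Ward [4] treated small balls around the centers, and related conditions underlie later work on learning along recurrent orbits [5]. All these conditions are sufficient ones.

Diagonal dominance ignores the signs of the cardinal functions and looks wasteful. With one input variable it is wasteful: any $N$ distinct inputs excite $N$ Gaussians, and Baranov, Belov, and Gröchenig [6] have described all stable interpolating sequences for the infinite one-dimensional grid. This paper asks whether the waste persists when the number of input variables grows.

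We show that it does not. Weighted diagonal dominance is exactly the condition under which a family of connected input sets remains exciting in the Cartesian powers of the network. On a grid, the domains computed in [3] are thus optimal among centrally symmetric connected sets that are required to work in all these powers. We also determine, up to absolute constants, how much more is possible in a given dimension.

The closest converse known to us is the Camion–Hoffman theorem [7]. It derives dominance, up to scaling and permutation, from nonsingularity under *arbitrary complex phases* of the matrix entries. In our problem the entries are real and their signs are fixed by the Gaussian, so the adverse signs have to be found in the geometry of the nodes. The closest multivariate perturbation bounds concern bandlimited functions, for which a maximum-norm displacement below $\log2/(\pi n)$ is admissible [8]; see also [9]. Our sufficiency proof develops the expansion method of [8] and of Duffin and Eachus [10]. The role of the Lebesgue exponent in it parallels the one-dimensional result of Lyubarskii and Seip [11].

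The paper is organized as follows.

Section II states the problem and gives the cardinal functions of a finite grid.

Section III presents the converse of the diagonal dominance condition.

Section IV characterizes the symmetric exciting neighborhoods for a given input dimension. The proofs are collected in the Appendix.

## II. Gaussian Networks and Cardinal Functions

### A. Exciting Families of Sets

Consider distinct centers $Q^{(1)},\dots,Q^{(N)}\in\mathbb R^n$ and the regressor

$$\Phi(p)=\mathrm{col}\big(\{h(p-Q^{(j)})\}_{j=1}^N\big),\qquad h(p)=e^{-\lambda\|p\|_2^2},\qquad \lambda=d^{-2}.\tag{1}$$

A *network function* is a real linear combination of the components of $\Phi$. An input sequence provides PE if, for some $K_e$ and $\gamma>0$ and for all $k_0$,

$$\underline\sigma\Big(\sum_{k=k_0+1}^{k_0+K_e}\Phi(p^{(k)})\Phi(p^{(k)})^T\Big)\ge\gamma,\tag{2}$$

where $\underline\sigma$ is the least singular value.

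*Definition 1:* Compact sets $\mathcal B_1,\dots,\mathcal B_N$ form an *exciting family* if the matrix $[\Phi(p^{(1)}),\dots,\Phi(p^{(N)})]$ is nonsingular for every choice of $p^{(j)}\in\mathcal B_j$. The minimum of $\underline\sigma^2$ over these matrices is the *level* of the family.

If the family is exciting, every sequence that visits all the sets in each window of length $K_e$ satisfies (2), with $\gamma$ equal to the level. Otherwise some nonzero network function has a zero in every $\mathcal B_j$. Repeating these zeros periodically gives a sequence that visits all the sets and has no PE.

The matrix $H=\{h(Q^{(i)}-Q^{(j)})\}$ is positive definite. The cardinal functions are defined by

$$\mathrm{col}(\{\chi_j(p)\}_{j=1}^N)=H^{-1}\Phi(p),\tag{3}$$

so that $\chi_j$ equals one at $Q^{(j)}$ and zero at the other centers. We call a family *dominant* if there are weights $w_j>0$ such that

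$$w_j|\chi_j(p)|>\sum_{i\ne j}w_i|\chi_i(p)|\qquad\text{for all } j \text{ and all } p\in\mathcal B_j.\tag{4}$$

A dominant family is exciting, because a strictly diagonally dominant matrix is nonsingular. For equal weights this is Theorem 1 of [3].

### B. Networks on a Grid

Now let the centers be the points $x\in\{1,\dots,M\}^n$. We call a compact set $\mathcal B\subset\mathbb R^n$ *exciting* if its translates $x+\mathcal B$ form an exciting family for every $M$.

For $|\delta|\le1/2$ and integer $t$, put

$$b(\delta,0)=1,\qquad b(\delta,t)=\frac{\sinh\lambda\delta}{\sinh\lambda(\delta-t)}\quad(t\ne0).\tag{5}$$

For $t\neq0$, the sign of $b(\delta,t)$ is $-\operatorname{sgn}(\delta t)$. Its modulus decreases as $t$ moves away from zero and increases as $\delta$ moves away from zero, on either side. Also $b(-\delta,t)=b(\delta,-t)$. Given displacements $\delta^x\in[-\frac12,\frac12]^n$, one for each node, define the matrix

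$$T_{xy}=\prod_{k=1}^n b(\delta^x_k,\,y_k-x_k).\tag{6}$$

*Lemma 1:* We have $\{\chi_y(x+\delta^x)\}_{x,y}=\Delta_1T\Delta_2$ with diagonal matrices $\Delta_1,\Delta_2$. The matrix $\Delta_2$ does not depend on the displacements. The moduli of the diagonal entries of both matrices lie between positive constants depending only on $n$ and $d$.

This is a finite-grid form of the hyperbolic sine representation of the Gaussian cardinal function; compare [12]. Introduce

$$\Lambda(\delta)=\sum_{t\in\mathbb Z}|b(\delta,t)|,\qquad D=2\sum_{t=1}^\infty\frac{\lambda}{\sinh\lambda t}.\tag{7}$$

The proof of Lemma 1 shows that, far from the boundary of a large grid, the unweighted dominance condition of [3] on the unit cell becomes

$$\prod_{k=1}^n\Lambda(\delta_k)<2.\tag{8}$$

*Lemma 2:* For $d\ge1$ and $|\delta|\le1/2$, we have $2.4\le D\le5\log(ed)$ and

$$1+D|\delta|\le\Lambda(\delta)\le e^{D|\delta|}.\tag{9}$$

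For $d\ge1$, the domain (8) therefore lies between the open $\ell^1$ balls of radii $(\log2)/D$ and $1/D$.

## III. Necessity of Diagonal Dominance

Return to arbitrary centers. The $\nu$th *Cartesian power* of the network is the Gaussian network of the same width in $\mathbb R^{n\nu}$ with centers $(Q^{(x_1)},\dots,Q^{(x_\nu)})$, where $x\in\{1,\dots,N\}^\nu$. We let an input leave its center in only one factor, which may vary from node to node. The set assigned to node $x$ is then

$$\mathcal B_x=\bigcup_{k=1}^\nu\ \{Q^{(x_1)}\}\times\dots\times\mathcal B_{x_k}\times\dots\times\{Q^{(x_\nu)}\}.\tag{10}$$

*Theorem 1:* Let each $\mathcal B_j$ be compact and connected and contain $Q^{(j)}$. The following are equivalent.

a) The family $\{\mathcal B_j\}$ is dominant.

b) The family (10) is exciting for every $\nu$.

c) The family (10) is exciting for $\nu=N2^{N+2}$.

The proof is given in the Appendix. Its idea is that a node of a high power lies on many coordinate lines. The signs of the cardinal coefficients can be arranged so that every node meets its worst sign pattern on at least one of these lines.

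*Remark 1:* Dominance is not necessary for an individual network. Theorem 1 says that no test for connected sets that passes from a network to its powers can certify more than (4).

On a grid the weights disappear. For $\mathcal B\subset\mathbb R^n$, let $\mathcal B^{[\nu]}\subset\mathbb R^{n\nu}$ consist of the vectors with one block in $\mathcal B$ and all other blocks zero.

*Corollary 1:* Let $\mathcal B\subset[-\frac12,\frac12]^n$ be compact and connected, with $0\in\mathcal B=-\mathcal B$. Then all the sets $\mathcal B^{[\nu]}$ are exciting if and only if $\prod_k\Lambda(\delta_k)\le2$ for every $\delta\in\mathcal B$.

*Corollary 2:* Let $d\ge1$. The closed $\ell^1$ ball of radius $r$ is exciting in every dimension if and only if

$$r\le\rho(d)=\frac{\log2}{D}=\frac{d^2\log 2}{2\sum_{t\ge1}1/\sinh(t/d^2)}.\tag{11}$$

For example, $\rho(1)\approx0.270$, $\rho(1.5)\approx0.166$, and $\rho(2)\approx0.130$.

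## IV. Persistency of Excitation in a Given Input Dimension

Theorem 1 uses a very high power of the network. We now fix the dimension $n$ and ask which sets are exciting.

*Definition 2:* A compact set $\mathcal B\subset[-\frac12,\frac12]^n$ containing a nonzero vector is *symmetric* if it is invariant under permutations of the coordinates and is solid. Solid means that $\delta\in\mathcal B$ and $|\delta'_k|\le|\delta_k|$ for all $k$ imply $\delta'\in\mathcal B$.

Convexity is not assumed. Let $R_m$ be the maximum over $\delta\in\mathcal B$ of the sum of the $m$ largest numbers $|\delta_k|$, and let $R=R_n$. Define

$$s=\max_{1\le m\le n}\frac{\log(en/m)}{\log(eR/R_m)},\qquad \Gamma(\mathcal B)=R\,\min\{\log(ed),\,s\}.\tag{12}$$

Here $R$ is the $\ell^1$ radius of $\mathcal B$, and $s\ge1$ measures how strongly a displacement can concentrate on a few coordinates. The quantity $\Gamma$ is homogeneous of degree one under dilations.

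*Theorem 2:* Let $d\ge1$, and let $\mathcal B$ be symmetric.

a) If $\Gamma(\mathcal B)\le1/600$, then $\mathcal B$ is exciting. The level is bounded below by a positive constant depending only on $n$ and $d$, and not on the number of nodes.

b) If $\Gamma(\mathcal B)\ge2\cdot10^5$, then $\mathcal B$ is not exciting.

The proof is given in the Appendix. In case b) it constructs a finite grid with an exactly singular regression matrix. We have not optimized the two constants.

*Corollary 3:* Let $d\ge1$, $1\le q\le\infty$, and $1/q+1/q'=1$. The supremum of the radii of exciting $\ell^q$ balls lies between two positive absolute constants times

$$\frac{n^{-1/q'}}{\min\{q',\ \log(en),\ \log(ed)\}}.\tag{13}$$

For $q=1$, the critical radius thus has order $1/\log(e\min\{n,d\})$. Diagonal dominance gives this radius within an absolute factor as soon as $n\ge d$.

*Corollary 4:* Fix $0<\varepsilon\le1/600$ and let $d\ge n$. The cube $\|\delta\|_\infty\le\varepsilon/n$ and the ball $\|\delta\|_1\le\varepsilon/\log(en)$ are both exciting. Their union is not exciting once $n$ exceeds a bound depending only on $\varepsilon$.

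Hence there is no largest symmetric exciting set, even up to an absolute dilation. Small errors in all coordinates and larger errors in a few coordinates can each be harmless, yet destroy PE when different nodes receive different kinds.

*Remark 2:* The proof of Theorem 2 also shows that, for $d\ge1$, every symmetric exciting set has $R<3$, and hence volume at most $6^n/n!$. The tentative volume estimate $2^{-n/2}$ in [3] therefore cannot be attained by any symmetric exciting set for large $n$.

## V. Conclusions

We have proved a converse of the diagonal dominance condition for Gaussian RBF networks. For compact connected sets around arbitrary centers, weighted dominance is equivalent to excitation of all Cartesian powers under one-factor displacements. On grids with $d\ge1$, this yields the exact dimension-independent $\ell^1$ radius (11).

For a given dimension and $d\ge1$, the quantity (12) decides, up to absolute constants, whether a symmetric neighborhood is exciting. We have not determined the exact threshold in a given dimension. Our converse also uses the product structure of the Gaussian and does not cover multiquadrics.

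## Appendix

*Proof of Lemma 1:* The cardinal functions of the grid are products of univariate ones, so let $n=1$. Put

$$\psi_j(p)=2^{M-1}e^{-\lambda M(M+1)/2}\,e^{\lambda p(M+1-p)}\prod_{l\ne j}\sinh\lambda(p-l),\tag{14}$$

where $1\le l\le M$. Expanding the product shows that $\psi_j$ is a combination of the functions $e^{-\lambda p^2+2\lambda lp}$, and hence a network function. It vanishes at all centers other than $j$, so $\chi_j=\psi_j/\psi_j(j)$. Moreover,

$$\psi_i(j+\delta)=\psi_j(j+\delta)\,b(\delta,i-j).$$

This is the required factorization, with diagonal entries $\psi_j(j+\delta^j)$ and $1/\psi_i(i)$. The identity $|\sinh u|=\frac12e^{|u|}(1-e^{-2|u|})$ gives

$$|\psi_j(j+\delta)|=e^{-\lambda\delta^2}\prod_{l\ne j}\big(1-e^{-2\lambda|j+\delta-l|}\big).$$

This number lies between $e^{-\lambda/4}\prod_{t\ge1}(1-e^{-\lambda(2t-1)})^2>0$ and $1$. It also follows that $|\psi_i(i)/\psi_j(j)|\to1$ when $i-j$ is fixed and both nodes recede from the boundary. Dominated convergence then gives (8). □

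*Proof of Lemma 2:* Each term of $D$ decreases with $\lambda$, and the first three terms at $\lambda=1$ give $D\ge2.4$. Comparison with an integral gives

$$D\le2+2\log\coth(\lambda/2)\le2+2\log(3/\lambda)\le5\log(ed).$$

Let $0\le\delta\le1/2$. Adding the terms with indices $t$ and $-t$, we obtain

$$\Lambda(\delta)-1=\sum_{t\ge1}\frac{\sinh2\lambda\delta}{\sinh\lambda t}\Big(1-\frac{\sinh^2\lambda\delta}{\sinh^2\lambda t}\Big)^{-1}.$$

This is at least $D\delta$. For the upper bound, use $\sinh\lambda\delta\le\delta\sinh\lambda t$ and $\sinh u\le u(1+0.18u^2)$ for $0\le u\le1$. They give

$$\Lambda(\delta)-1\le D\delta\,\frac{1+0.72\delta^2}{1-\delta^2}\le D\delta(1+1.2\delta)\le D\delta+\tfrac12D^2\delta^2\le e^{D\delta}-1.\qquad\square$$

*Proof of Theorem 1:* The cardinal functions of the power are the products $\chi_x=\chi_{x_1}\otimes\dots\otimes\chi_{x_\nu}$. Write $x^{k\to i}$ for $x$ with its $k$th entry replaced by $i$. Consider the point of $\mathcal B_x$ whose $k$th factor is $p\in\mathcal B_{x_k}$ and whose other factors are at their centers. There the cardinal function of $x^{k\to i}$ equals $\chi_i(p)$, and all the remaining ones vanish.

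If a) holds, the weights $W(x)=\prod_kw_{x_k}$ therefore make the family (10) dominant. Thus a) implies b), and b) implies c).

Suppose that a) fails. Then $N\ge2$. We first find a nonzero vector $w\ge0$ and points $p^{(j)}\in\mathcal B_j$ such that

$$w_j\chi_j(p^{(j)})\le\sum_{i\ne j}w_i|\chi_i(p^{(j)})|\qquad(j=1,\dots,N).\tag{15}$$

If some $\chi_j$ has a zero in $\mathcal B_j$, take this zero for $p^{(j)}$, take $w$ to be the $j$th unit vector, and choose the other points arbitrarily.

Otherwise $\chi_j>0$ on $\mathcal B_j$ for all $j$, by connectedness. The functions

$$\Psi_j(w)=\max_{p\in\mathcal B_j}\ \sum_{i\ne j}w_i|\chi_i(p)|/\chi_j(p)$$

are continuous on the probability simplex. For $\epsilon>0$, apply Brouwer's theorem to the normalization of $\Psi(w)+\epsilon\mathbf 1$. This gives a positive $w$ in the simplex with $\Psi(w)+\epsilon\mathbf 1=\mu w$. If $\mu\le1$, then (4) holds, which is excluded. Hence $\Psi(w)+\epsilon\mathbf 1\ge w$. A limit point as $\epsilon\to0$ satisfies $\Psi(w)\ge w$, which gives (15).

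Choose $\epsilon_{ji}=\pm1$ so that $\epsilon_{ji}\chi_i(p^{(j)})=-|\chi_i(p^{(j)})|$ for $i\neq j$. Let $\nu=N2^{N+2}$. We claim that there are signs $\theta(x)=\pm1$ such that every node $x$ has an index $k$ with

$$\theta(x^{k\to i})=\theta(x)\,\epsilon_{x_k,i}\qquad\text{for all } i\ne x_k.\tag{16}$$

Choose the signs independently and uniformly. Given $\theta(x)$, the events (16) for different $k$ are independent, and each has probability $2^{1-N}$. So $x$ has no suitable index with probability at most $P=e^{-8N}$.

This bad event involves only the signs within Hamming distance one of $x$. It is therefore independent of the collection of bad events at distance three or more. At most $(\nu N)^2$ nodes, including $x$, lie within distance two. By the Lovász local lemma [13], all bad events can be avoided if $eP(\nu N)^2\le1$. This holds, since

$$eP(\nu N)^2=16eN^44^Ne^{-8N}\le16e^{1-2N}<1.$$

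Now consider the nonzero network function $f=\sum_x\theta(x)W(x)\chi_x$, where $W(x)=\prod_kw_{x_k}$. At the center of node $x$ we have $\theta(x)f=W(x)\ge0$. Take $k$ from (16), put $j=x_k$, and move the $k$th factor to $p^{(j)}$. At the resulting point, (15) gives

$$\theta(x)f=\Big(\prod_{l\ne k}w_{x_l}\Big)\Big(w_j\chi_j(p^{(j)})-\sum_{i\ne j}w_i|\chi_i(p^{(j)})|\Big)\le0.$$

The set $\mathcal B_x$ is connected, so $f$ has a zero in it. This holds for every $x$, and c) fails. □

*Proof of Corollary 1:* Suppose that $\prod_k\Lambda(\delta_k)\le2$ on $\mathcal B$. Since $\Lambda(0)=1$, the same holds on $\mathcal B^{[\nu]}$. The matrix $T$ has unit diagonal. The off-diagonal absolute sum of each row is less than one, because for a nonzero displacement a finite grid omits positive terms of the series. Hence $T$ is nonsingular.

Conversely, suppose that all the sets $\mathcal B^{[\nu]}$ are exciting, and fix $\delta\in\mathcal B$. By Theorem 1, the family $x+\mathcal B$ is dominant on each grid $\{1,\dots,M\}^n$. Apply (4) to $\delta$ and to $-\delta$, use Lemma 1, and average. We obtain a positive vector $v$ with $Gv<v$, where $G$ has zero diagonal and

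$$G_{xy}=\tfrac12\prod_k|b(\delta_k,y_k-x_k)|+\tfrac12\prod_k|b(\delta_k,x_k-y_k)|\qquad(x\ne y).$$

The matrix $G$ is nonnegative and symmetric, so its spectral radius is less than one and $M^{-n}\mathbf 1^TG\mathbf 1<1$. As $M\to\infty$, the left side tends to $\prod_k\Lambda(\delta_k)-1$. □

*Proof of Corollary 2:* If $r\le\rho(d)$, then $r<1/2$, and (9) gives $\prod_k\Lambda(\delta_k)\le e^{Dr}\le2$ on the ball. Corollary 1 with $\nu=1$ applies.

If $r>\rho(d)$, then $\Lambda(r/n)^n\ge(1+Dr/n)^n>2$ for large $n$. Let $\mathcal B$ be the segment with endpoints $\pm(r/n,\dots,r/n)$. By Corollary 1, some $\mathcal B^{[\nu]}$ is not exciting. This set lies in the $\ell^1$ ball of radius $r$. □

*Proof of Theorem 2a):* We first show that, for some $q'\in[3,\infty]$,

$$\|T-I\|_{\ell^{q'}\to\ell^{q'}}\le\tfrac12.\tag{17}$$

If $R\log(ed)\le1/600$, take $q'=\infty$. By Lemma 2 the norm is at most $e^{DR}-1<1/2$.

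Otherwise $Rs\le1/600$. Take $q'=2s+1$, with conjugate exponent $q=1+1/(2s)$. We claim that

$$n^{1/q'}\|\delta\|_q\le12R\qquad(\delta\in\mathcal B).\tag{18}$$

Let $\delta_1^*\ge\dots\ge\delta_n^*$ be the ordered moduli of the coordinates. Then $\delta_k^*\le R/k$, and (12) gives $R_m\le eR(m/n)^{1/s}$. For $i=0,1,\dots$, group together the indices $k$ with $e^{2si}\le n/k<e^{2s(i+1)}$. Within this group the numbers $\delta_k^*$ have sum at most $eRe^{-2i}$, and $(n\delta_k^*)^{q-1}\le R^{q-1}e^{i+1}$. Therefore

$$\big(n^{1/q'}\|\delta\|_q\big)^q=\sum_k\delta_k^*(n\delta_k^*)^{q-1}\le R^qe^2\sum_{i\ge0}e^{-i}\le12R^q,$$

which proves (18).

Next consider the univariate operator $(U_0c)(x)=\sum_{t\ne0}c(x+t)\,\lambda/\sinh\lambda t$. By [14], the operator with kernel $1/t$, $t\ne0$, has norm $\pi\cot(\pi/2q')\le2q'$ on $\ell^{q'}(\mathbb Z)$ for $2\le q'<\infty$. The function $\lambda t/\sinh\lambda t$ is the characteristic function of a logistic distribution. Thus $U_0$ is an average of modulations of that operator, and $\|U_0\|\le2q'$.

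For $t\ne0$, write

$$b(\delta,t)=\frac{\sinh\lambda\delta}{\lambda}\Big(-\frac{\lambda}{\sinh\lambda t}+e(\delta,t)\Big).$$

The mean value theorem and the inequality $u^2\cosh u\le2\sinh^2u$ give $|e(\delta,t)|\le(|t|-\frac12)^{-2}$. These bounds sum to $\pi^2$. Also $|\sinh\lambda\delta|/\lambda\le1.05|\delta|$.

Let $U_\omega$, for integer $\omega\ne0$, be the shift by $\omega$. The operator with kernel $b(\delta,\cdot)$ then has the form $I+\sum_{\omega\in\mathbb Z}a_\omega(\delta)U_\omega$, where

$$|a_\omega(\delta)|\le\beta_\omega|\delta|,\qquad\sum_\omega\beta_\omega\|U_\omega\|\le1.05(2q'+\pi^2)\le17s,$$

and the numbers $\beta_\omega$ do not depend on $\delta$.

Extend a vector $c$ by zero outside the grid, and let $U^k_\omega$ act in coordinate $k$. Multiplying out (6) gives

$$((T-I)c)(x)=\sum_{r=1}^n\frac1{r!}\sum_{\omega_1,\dots,\omega_r}\ \sum_{k_1,\dots,k_r\ \mathrm{distinct}}\Big(\prod_{l=1}^r a_{\omega_l}(\delta^x_{k_l})\Big)\big(U^{k_1}_{\omega_1}\cdots U^{k_r}_{\omega_r}c\big)(x).$$

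By Hölder's inequality, the innermost sum has modulus at most

$$\Big(\prod_l\beta_{\omega_l}\Big)\|\delta^x\|_q^r\,\Big(\sum_{k_1,\dots,k_r}\big|(U^{k_1}_{\omega_1}\cdots U^{k_r}_{\omega_r}c)(x)\big|^{q'}\Big)^{1/q'}.$$

There are at most $n^r$ index tuples. By (18), the $\ell^{q'}$ norm in $x$ of this expression is at most $(12R)^r\|c\|_{q'}\prod_l(\beta_{\omega_l}\|U_{\omega_l}\|)$. Summing gives $\|T-I\|\le e^{204Rs}-1<1/2$. This proves (17), so $\mathcal B$ is exciting.

To bound the level, we use exponential weights in the manner of Combes and Thomas [15]. We have $|T_{xy}|\le C(n,d)e^{-\lambda\|x-y\|_1}$. Fix a node $y$ and let $E=\mathrm{diag}(e^{\alpha\|x-y\|_1})_x$. For a small $\alpha=\alpha(n,d)>0$, Young's inequality gives $\|ETE^{-1}-T\|\le1/4$ on $\ell^{q'}$. Hence $\|ET^{-1}E^{-1}\|\le4$, and

$$|(T^{-1})_{xy}|\le4e^{-\alpha\|x-y\|_1}.$$

Thus $T^{-1}$ is bounded on $\ell^2$ uniformly in $M$.

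Finally, $H$ is the $n$th Kronecker power of a Toeplitz matrix with symbol $\sum_te^{-\lambda t^2}e^{\mathrm it\xi}$. This symbol is strictly positive by Poisson summation, so $\underline\sigma(H)$ is bounded below uniformly in $M$. Equation (3) and Lemma 1 complete the proof. □

*Proof of Theorem 2b):* For a complex function $F$ on the grid, put

$$F[x,\delta]=\sum_yF(y)\prod_kb(\delta_k,y_k-x_k),$$

so that $F[x,0]=F(x)$. We construct $F$ with nonzero values, each either real or purely imaginary, such that every node $x$ has a displacement $\delta^x\in\mathcal B$ with

$$\operatorname{Re}\big(e^{\mathrm i\pi/4}F[x,\delta^x]\big)=0.\tag{19}$$

Then $\operatorname{Re}(e^{\mathrm i\pi/4}F)$ is a nonzero null vector of $T$, and Lemma 1 gives the assertion.

The argument of $e^{\mathrm i\pi/4}F(x)$ is an odd multiple of $\pi/4$. So (19) follows if, along paths in $\mathcal B$ starting at zero, the argument of $F[x,\delta]$ can be both increased and decreased by more than $\pi/4$. We call this the *rotation criterion*.

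*Step 1: The case $R\ge3$.* Take $M=2$ and $F(x)=\mathrm i^{x_1+\dots+x_n}$. Then

$$F[x,\delta]=F(x)\prod_k\big(1-\mathrm i\operatorname{sgn}(\delta_k)\,|b(\delta_k,t_k)|\big),$$

where $t_k=\pm1$ points from $x_k$ to the other grid value. Since $|\delta_k|/2.2\le|b(\delta_k,t_k)|\le1$, we have $\arctan|b(\delta_k,t_k)|\ge|\delta_k|/3$. Take a nonnegative $\delta\in\mathcal B$ with $\|\delta\|_1=R$. The segments from zero to $\pm\delta$ change the argument by at least one in opposite directions. The rotation criterion applies.

*Step 2: The construction for $R<3$.* Let $m$ attain the maximum in (12), and put $L=\log(eR/R_m)\ge1$. Let $K=\lceil3600/R\rceil$ and $M=2^K$. Let $S$ be the least multiple of four such that $S\ge48$ and $\eta:=2^{-S/2}\le R_m/R$. Then $K+1\le3606/R$ and $S+1\le53L$.

The hypothesis says that $\log(ed)\ge2\cdot10^5/R$ and $\log(en/m)\ge2\cdot10^5L/R$. Consequently

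$$\lambda M\le1,\qquad m\,2^{(K+1)(S+1)}\le n/2.\tag{20}$$

Let $V=\mathbb F_2^{(K+1)(S+1)}$, and fix any bijection $(\phi_0,\dots,\phi_S):V\to\mathbb Z_{2M}^{S+1}$. By (20), we can choose pairwise disjoint sets of coordinates as follows:

- blocks $I_1,\dots,I_S$, each of size $\lfloor n/2S\rfloor\ge n/4S$;
- sets $J_a$, one for each $a\in V$, each of size $m$.

Let $I_0$ be the union of the sets $J_a$. Define

$$u(x)=\sum_{a\in V}\Big(\sum_{k\in J_a}x_k\Big)a\in V,\qquad z_l(x)=\sum_{k\in I_l}x_k+\phi_l(u(x))\in\mathbb Z_{2M}\quad(0\le l\le S).$$

As with the syndrome of a Hamming code, an odd step in one suitable coordinate gives $u$ any prescribed value.

Represent $\mathbb Z_{2M}$ by $-M\le z<M$. Put $g_0(0)=1$ and $g(0)=\mathrm i$. For $z\ne0$, put $g_0(z)=\operatorname{sgn}z$ and $g(z)=\frac12\operatorname{sgn}z$. Our function is

$$F(x)=g_0(z_0(x))\prod_{l=1}^Sg(z_l(x)).\tag{21}$$

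Fix a node $x$. Below, all offsets $t$ are restricted so that the shifted node stays in the grid. Let $\sigma_k=\sum_{t\ne0}|b(\delta_k,t)|$ be the sum over such offsets in coordinate $k$. It vanishes at $\delta_k=0$ and increases continuously with $|\delta_k|$ on each side. At least $M/2$ offsets are available on one side of $x_k$, and $\lambda M\le1$. Hence

$$\sigma_k\ge\sum_{t=1}^{M/2}\frac{\lambda|\delta_k|}{\sinh\lambda(t+\frac12)}\ge\frac{|\delta_k|}{2}\sum_{t=1}^{M/2}\frac1t\ge\frac{K|\delta_k|}6.\tag{22}$$

We also need an expansion. Let $v$ be a function of the offsets in a set $I$ of coordinates, with $|v|\le1$. If $\sigma=\sum_{k\in I}\sigma_k\le1$, then

$$\sum_{\mathbf t}v(\mathbf t)\prod_{k\in I}b(\delta_k,t_k)=v(0)+\sum_{k\in I}\sum_{t\ne0}v(te_k)\,b(\delta_k,t)+\mathcal E,\qquad|\mathcal E|\le e^\sigma-1-\sigma\le\sigma^2.\tag{23}$$

If only one coordinate is displaced, this holds with $\mathcal E=0$ for every $\sigma$.

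Call a block $I_l$ with $l\ge1$ *active* if $z_l(x)=0$.

*Step 3: Nodes with fewer than $S/2$ active blocks.* Here $|F(x)|\le\eta$. Choose $a\in V$ such that

$$\phi_l(u(x)+a)=-\sum_{k\in I_l}x_k\qquad(0\le l\le S).$$

Let $k\in J_a$. For odd $t$, the node $x+te_k$ has $z_0=t$ and $z_1=\dots=z_S=0$. Since four divides $S$, this gives $F(x+te_k)=\operatorname{sgn}t$. For even $t$, the values $z_1,\dots,z_S$ are unchanged, so $|F(x+te_k)|\le\eta$.

Take the $m$ largest moduli of a vector attaining $R_m$. Place them on $J_a$ with a common sign $\pm$, and set the other coordinates to zero. By (22), $\sigma\ge KR_m/6\ge600\eta$. Shrink the displacement until $\sigma=8\eta\le1/8$.

Let $\sigma_{\rm odd}$ be the part of $\sigma$ contributed by odd offsets. Monotonicity in $t$ gives $\sigma_{\rm odd}\ge\sigma/2=4\eta$. By (23) and the sign of $b$,

$$\big|F[x,\delta]\pm\sigma_{\rm odd}\big|\le\eta+\eta\sigma+\sigma^2\le\tfrac{17}8\eta<\sigma_{\rm odd}/\sqrt2.$$

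The two choices of sign therefore give opposite signs of $\operatorname{Re}(e^{\mathrm i\pi/4}F[x,\delta])$. Since $\mathcal B$ is connected, (19) follows.

*Step 4: Nodes with at least $S/2$ active blocks.* Select $S/2$ active blocks. Together they contain at least $n/8$ coordinates. We displace only these coordinates, all with a common sign $\pm$.

Shifts in these coordinates do not change $u$ or $z_0$. Hence $F[x,\delta]=F(x)\prod_l\zeta_l$, with one factor for each selected block. Let $\tau_l=\sum_{k\in I_l}\sigma_k$. Applying (23) to $v(\mathbf t)=g(\sum_kt_k)/\mathrm i$ gives

$$\zeta_l=1\pm\mathrm i\tau_l/2+\mathcal E_l,\qquad|\mathcal E_l|\le\tau_l^2\quad\text{if }\tau_l\le1.\tag{24}$$

Let $\delta_1^*\ge\dots\ge\delta_n^*$ be the ordered moduli of a vector attaining $R$.

If $K\delta_1^*/6\ge3$, displace a single coordinate by $\pm\delta_1^*$. Then $\mathcal E_l=0$, and the argument changes by at least $\arctan(3/2)>\pi/4$ in either direction. The rotation criterion applies.

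Otherwise, distribute $\delta_1^*,\delta_2^*,\dots$ cyclically among the selected blocks until they are full. Let $A_l$ be $K/6$ times the sum assigned to block $l$. Any two of the numbers $A_l$ differ by at most $K\delta_1^*/6<3$, and $\sum_lA_l\ge KR/48\ge75$. It follows that

$$\sum_l\min\{A_l,\tfrac18\}\ge3.\tag{25}$$

Indeed, if some $A_l\ge25/8$, then all $S/2\ge24$ terms equal $1/8$. If not, each term is at least $A_l/25$.

By (22) and solidity, we can shrink the displacement in each block until $\tau_l=\min\{A_l,\frac18\}$. Along the segment from zero to this displacement, (24) gives $\operatorname{Re}\zeta_l>0$. At its endpoint,

$$\pm\operatorname{Im}\zeta_l\ge3\tau_l/8,\qquad|\zeta_l|\le9/8,$$

so $\pm\arg\zeta_l\ge\tau_l/3$. By (25), the total argument changes by at least one, in the direction of the chosen sign. The rotation criterion applies again.

Thus (19) can be satisfied at every node. □

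*Proof of Corollaries 3 and 4:* For an $\ell^q$ ball of radius $r\le1/2$, we have $R_m=rm^{1/q'}$. Hence

$$s=\frac{1+\log n}{1+(\log n)/q'},$$

which lies between $\frac12\min\{q',\log(en)\}$ and $\min\{q',\log(en)\}$. A ball of radius at least $1/2$ is never exciting, because adjacent translates intersect. Theorem 2 now gives Corollary 3.

Each of the two sets in Corollary 4 has $\Gamma\le\varepsilon$. Their union is symmetric, with $R=\varepsilon$ and $R_1\ge\varepsilon/\log(en)$. Since $d\ge n$, the union satisfies

$$\Gamma\ge\frac{\varepsilon\log(en)}{\log(e\log(en))},$$

which tends to infinity with $n$. □
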